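# The Sufficiency of Rapid Mixing: Learning Ising Models via Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models are commonly fitted by pseudolikelihood, a contrastive loss that compares each sample with its single-bit flips. Known guarantees for the fitted density need small interaction norms, special structure, or rapid mixing of every candidate model. We ask whether rapid mixing of the true model is enough, and we answer through the notion of *coverage* from preference fine-tuning. Every Ising model with Poincaré constant $C$ can be learned in polynomial time from $\widetilde O(Cn^4/\varepsilon^2)$ samples, with only logarithmic dependence on the interaction strength. The output is an explicit Gibbs distribution $Q$ with an energy of degree four, and it satisfies $Q(x)\le(1+\varepsilon)P(x)$ at every point. The degree cannot be lowered. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner reaches small constant total variation error with an energy of degree three, even when the true model has relaxation time $n^{1+\gamma}$ for arbitrarily small $\gamma>0$.

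## 1 Introduction

An Ising model on $n$ bits can be estimated to total variation (TV) error $\varepsilon$ from $O(n^2/\varepsilon^2)$ samples, however strong its interactions are (Devroye et al., 2020). That estimator uses exhaustive search. Efficient methods usually fit the single-site conditional distributions instead, as pseudolikelihood does (Besag, 1975).

These conditionals are the transitions of the Glauber dynamics, so accurate conditionals should give an accurate density when the dynamics mixes rapidly. Existing results need more. Anari et al. (2024) require a functional inequality for *every* model that the learner might return. Daskalakis et al. (2025), who pose the general question of efficient TV estimation, require one only for the true model, but also assume that the interaction matrix has constant operator norm. Koehler et al. (2024) obtain a sampler, but do not show that the fitted density is accurate. This leaves the following question:

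> *Does rapid mixing of the true model alone make its density efficiently learnable? If so, how rich must the learned model be?*

Our approach comes from the analysis of preference fine-tuning by Song et al. (2024). They show that a contrastive loss is accurate only in distribution, so the fitted policy can move mass to responses that the data never cover. A global condition on all policies excludes this. A local condition suffices once an explicit regularizer keeps the output in the covered region. Pseudolikelihood is a special case of the loss they study, and we carry their diagnosis and remedy over to it.

- **Mixing of the true model suffices.** We subtract a coverage penalty from the pseudolikelihood energy. For binary Markov random fields of order $t$ with $d$ parameters, $\widetilde O(Ctd^2/\varepsilon^2)$ samples then give an energy of degree $2t$ with $Q\le(1+\varepsilon)P$ pointwise (Theorem 5.1). The interactions may be exponentially large.
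- **The factor $d^2/\varepsilon^2$ is necessary** for this guarantee, already for product distributions (Proposition 5.1).
- **For rapidly mixing Ising models, the least degree that works is exactly four,** assuming $\mathsf{NP}\ne\mathsf{RP}$. Cubic energies fail even on a known graph of bounded degree (Theorem 6.1). In particular, the learner cannot always return an Ising model.

## 2 Related Work

**Learning Ising models.** The algorithms of Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) have sample bounds at least exponential in the interaction strength. Gaitonde and Mossel (2024) avoid this for certain random interactions. The closest positive result is that of Daskalakis et al. (2025). Under a modified log-Sobolev inequality and constant operator norm, they reach TV error $\varepsilon$ with $\widetilde O(n^4/\varepsilon^2)$ samples, and with fewer on special subclasses. We obtain their general rate under the weaker Poincaré inequality, without the operator norm assumption, and with a pointwise guarantee. Their output is an Ising model and ours is quartic.

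**Mixing and contrastive losses.** Koehler et al. (2023) and Anari et al. (2024) bound the error of score matching and pseudolikelihood through the worst functional inequality in the model class. Koehler et al. (2024) run the fitted dynamics for a limited time from data points. Their sampler also handles multimodal targets, but it does not supply a density.

**Hardness.** Montanari (2015) and Bresler et al. (2014) prove hardness when only sufficient statistics are given. Bezáková et al. (2020) use hidden modes to prove hardness of identity testing. Risteski and Vuong (2026) prove hardness of learning to sample. Our hard instances mix rapidly and are easy to sample. Their construction uses the private circuits of Ishai et al. (2003) and the walk on partial solutions of Sinclair and Jerrum (1989). That a larger output class can remove hardness goes back to Pitt and Valiant (1988).

**Coverage.** Song et al. (2024) regularize with samples from the learned policy. Our fitted model may be hard to sample, so we use the quantity $\|\phi\|^2_{\Sigma^{-1}}$ by which they measure coverage under linear function approximation. Similar penalties are standard in offline RL (Jin et al., 2021). The leave-one-out bound we use is familiar from leverage score sampling (Cohen et al., 2015).

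## 3 Preliminaries

An *energy* is a polynomial $H$ on $\{0,1\}^n$. Its Gibbs distribution is proportional to $e^{H}$.

Let $\mathcal S$ be a known family of $d$ subsets of $[n]$, each of size at most $t$, that contains $\emptyset$ and all singletons. Put $\phi(x)=(\prod_{i\in S}x_i)_{S\in\mathcal S}$ and $P_\theta\propto e^{\langle\theta,\phi\rangle}$. We observe independent samples from $P=P_{\theta^*}$, where $\|\theta^*\|_\infty\le B$ for a known $B\ge1$. An Ising model on an unknown graph has $t=2$ and $d=1+n+\binom n2$.

**Mixing.** The Poincaré constant $C(P)$ is the least $C$ such that, for all $f$,
$$
\operatorname{Var}_P f\le C\sum_{i=1}^n\mathbb E_P\operatorname{Var}(f\mid X_{-i})
=C\sum_{\{x,y\}}\frac{P(x)P(y)}{P(x)+P(y)}\big(f(x)-f(y)\big)^2. \tag{1}
$$
The last sum runs over the edges of the cube. The Glauber dynamics has relaxation time $nC(P)$, so polynomial mixing time implies that $C(P)$ is polynomial.

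**Pseudolikelihood.** Let $\operatorname{sig}(a)=1/(1+e^{-a})$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. Given samples $X^1,\dots,X^m$, the loss is $\ell=\sum_i\ell_i$, where
$$
\ell_i(\theta)=-\sum_{r=1}^m\log P_\theta(X^r_i\mid X^r_{-i})
=-\sum_{r=1}^m\log\operatorname{sig}\big\langle\theta,\phi(X^r)-\phi((X^r)^{\oplus i})\big\rangle .
$$
This is the loss of Direct Preference Optimization with a uniform reference policy, where each sample is preferred to its neighbors.

## 4 Under Local Mixing, Pseudolikelihood Is Accurate Only in Distribution

A global mixing assumption would bound $C(P_\theta)$ for all candidates $\theta$. We assume only the following.

**Assumption 4.1 (Local mixing).** $C(P)\le C$ for a known $C\ge 1$.

### 4.1 The Fitted Model Can Leak

**Example 4.1.** Let $n\ge4$ and let $P$ have energy $-B\sum_ix_i$, so that $C(P)=1$. With probability at least $1-mne^{-B}$, every sample is the zero vector. The energy $-B\sum_ix_i+B\sum_{i<j}x_ix_j$ then minimizes $\ell$ over $[-B,B]^d$, yet it gives the zero vector probability at most $e^{-2B}$.

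This is the failure in Proposition 4.1 of Song et al. (2024): the loss cannot see mass placed far from the data.

### 4.2 The Fitted Energy Is Accurate on Typical Points

**Lemma 4.1.** Suppose Assumption 4.1 holds. Let $\hat\theta$ minimize $\ell$ over $[-B,B]^d$ up to additive error $1$. Let $f=\langle\hat\theta-\theta^*,\phi\rangle-c$, where $c$ is a median of $\langle\hat\theta-\theta^*,\phi\rangle$ under $P$. With probability at least $0.98$,
$$
\mathbb E_P\min(f^2,1)=O\!\left(\frac{Ctd\log(4Bmd)}{m}\right).
$$

**Proof.** We apply the usual Hellinger analysis of maximum likelihood (Zhang, 2006) to each site. Define
$$
h_i(\theta)=\mathbb E_P\Big[1-\sum_{b\in\{0,1\}}\sqrt{P(b\mid X_{-i})P_\theta(b\mid X_{-i})}\Big].
$$
For fixed $\theta$,
$$\mathbb E\, e^{-(\ell_i(\theta)-\ell_i(\theta^*))/2}=(1-h_i(\theta))^m\le e^{-mh_i(\theta)}.$$

Both $h_i$ and $\ell_i$ depend only on the $d_i$ coordinates $S\ni i$, and $\sum_id_i\le td$. Rounding these coordinates to a grid of spacing $1/(md)$ changes each log-odds by at most $1/m$. It therefore changes $\ell_i$ and $mh_i$ by at most $1$ each. Markov's inequality and a union bound over the grids show that, with probability at least $0.98$, for all $i$ and $\theta$,
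$$
mh_i(\theta)\le\tfrac12\big(\ell_i(\theta)-\ell_i(\theta^*)\big)+d_i\log(4Bmd)+\log(50n)+2 .
$$
Summing over $i$ at $\hat\theta$ gives $\sum_ih_i(\hat\theta)=O(td\log(4Bmd)/m)$.

Let $\bar f$ be $f$ clipped to $[-1,1]$. Fix $x_{-i}$, let $p=P(X_i=1\mid x_{-i})$, and let $u$ be the increment of $f$ in coordinate $i$. Then $u$ is the error in the fitted log-odds, and
$$\operatorname{Var}(\bar f\mid x_{-i})\le4p(1-p)\min(u^2,1).$$
By Lemma A.1 and (1), $\operatorname{Var}_P\bar f\le108\,C\sum_ih_i(\hat\theta)$. Zero is a median of $\bar f$, and a median lies within one standard deviation of the mean. Hence $\mathbb E_P\bar f^2\le2\operatorname{Var}_P\bar f$. ∎

## 5 Covered Pseudolikelihood: Regularizing the Fit with a Coverage Penalty

The error $f$ is linear in $\phi$ and small on typical points. It can therefore be large only where $\phi(x)$ is poorly covered by the data. We lower the energy at those points.

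> **Algorithm 1: Covered Pseudolikelihood**
>
> **Require:** samples $X^1,\dots,X^m$ and $Y^1,\dots,Y^k$, where $k=\lceil400d/\varepsilon\rceil$.
>
> 1. Find $\hat\theta$ minimizing $\ell$ over $[-B,B]^d$ up to additive error $1$.
> 2. Set $\Sigma=\rho I+\sum_{r\le k}\phi(Y^r)\phi(Y^r)^\top$, where $\rho=\varepsilon/(64B^2d^2)$.
> 3. Set $\Gamma(x)=\phi(x)^\top\Sigma^{-1}\phi(x)$.
> 4. Return the energy $H(x)=\langle\hat\theta,\phi(x)\rangle-\Gamma(x)$.

### 5.1 Local Mixing Is Sufficient

We first show that the penalty turns in-distribution accuracy into a pointwise bound.

**Lemma 5.1.** Let $\varepsilon\in(0,1]$. Fix $f=\langle\xi,\phi\rangle$ with $\rho\|\xi\|_2^2\le\varepsilon/4$ and $\mathbb E_P\min(f^2,1)\le\varepsilon/(100k)$. With probability at least $0.92$ over $Y^1,\dots,Y^k$, the distribution $Q\propto Pe^{f-\Gamma}$ satisfies $Q\le(1+\varepsilon)P$ pointwise.

**Proof.** We have $\mathbb E\min(\sum_rf(Y^r)^2,1)\le\varepsilon/100$. By Markov's inequality, $\sum_rf(Y^r)^2\le\varepsilon/4$ with probability at least $0.96$. On this event $V:=\xi^\top\Sigma\xi\le\varepsilon/2$. By Cauchy–Schwarz, for every $x$,
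$$
f(x)\le\sqrt{V\,\Gamma(x)}\le\Gamma(x)+V/4\le\Gamma(x)+\varepsilon/8. \tag{2}
$$

Next we bound the normalizer. Draw $Y^{k+1}\sim P$, write $\phi_r=\phi(Y^r)$, and let $\Sigma_+=\Sigma+\phi_{k+1}\phi_{k+1}^\top$. The Sherman–Morrison formula gives
$$
\min(\Gamma(Y^{k+1}),1)\le\frac{2\Gamma(Y^{k+1})}{1+\Gamma(Y^{k+1})}=2\,\phi_{k+1}^\top\Sigma_+^{-1}\phi_{k+1}.
$$
The $k+1$ numbers $\phi_r^\top\Sigma_+^{-1}\phi_r$ are exchangeable and sum to at most $d$. So the left side has mean at most $2d/k$. By Markov's inequality, $\mathbb E_P\min(\Gamma,1)\le\varepsilon/8$ with probability at least $0.96$.

Also $\mathbb E_P\min(|f|,1)\le\sqrt{\varepsilon/(100k)}\le\varepsilon/8$. Since $e^{f-\Gamma}\ge1-\min(|f|,1)-\min(\Gamma,1)$, we get $\mathbb E_Pe^{f-\Gamma}\ge1-\varepsilon/4$. Together with (2),
$$
\frac{Q(x)}{P(x)}\le\frac{e^{\varepsilon/8}}{1-\varepsilon/4}\le1+\varepsilon. \qquad\blacksquare
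$$

**Theorem 5.1.** Suppose Assumption 4.1 holds and $\varepsilon\in(0,1]$. With
$$
m+k=O\!\left(\frac{Ctd^2}{\varepsilon^2}\log\frac{2CBd}{\varepsilon}\right)
$$
samples, Algorithm 1 runs in time $\operatorname{poly}(d,C,1/\varepsilon,\log B)$ and returns an energy of degree at most $2t$. With probability at least $0.9$, its Gibbs distribution $Q$ satisfies
$$
Q(x)\le(1+\varepsilon)P(x)\qquad\text{for all }x\in\{0,1\}^n .
$$
In particular, $\operatorname{TV}(Q,P)\le\varepsilon$ and $\operatorname{KL}(Q\|P)\le\varepsilon$.

**Proof.** Choose $m$ so that the bound in Lemma 4.1 is at most $\varepsilon/(100k)$. Since $\phi$ contains the constant feature and $|c|\le2Bd$, the function $f$ of that lemma equals $\langle\xi,\phi\rangle$ with $\|\xi\|_2\le4Bd$. Thus $\rho\|\xi\|_2^2\le\varepsilon/4$. The function $f$ is independent of the $Y^r$, and $e^H\propto Pe^{f-\Gamma}$. Lemma 5.1 gives the guarantee.

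Step 1 is convex minimization over a box, which the ellipsoid method solves in the stated time. The other steps are linear algebra. ∎

The output has coverage coefficient $\max_xQ(x)/P(x)\le1+\varepsilon$. Every event that is rare under $P$ is thus rare under $Q$, including events far too rare to appear in the data.

### 5.2 The Quadratic Sample Size Is Necessary

**Proposition 5.1.** Let $n$ be large and $\varepsilon\le1/8$. Suppose an estimator returns $Q\le(1+\varepsilon)P$ with probability at least $2/3$ for every product distribution with $B=1$. Then it uses $\Omega(n^2/\varepsilon^2)$ samples. Here $d=n+1$ and $C=t=1$.

**Proof.** Use $\pm1$ coordinates. Let $\tau=4\varepsilon/n$ and $P^v\propto e^{\tau\langle v,x\rangle}$, with $v$ uniform on $\{\pm1\}^n$. For a distribution $Q$, let $\Theta=\{v:Q\le(1+\varepsilon)P^v\}$. We claim that $\Theta$ has density at most $e^{-n/50}$.

Suppose not. By McDiarmid's inequality, a uniform point has mean Hamming distance at most $n/10$ from $\Theta$. Fix $v_0\in\Theta$ and put
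$$
Y(x)=\max_{v\in\Theta}\langle v_0-v,x\rangle=\langle v_0,x\rangle+n-2\operatorname{dist}(-x,\Theta)\in[0,2n].
$$
We can couple $P^{v_0}$ with the uniform distribution at mean Hamming distance at most $\tau n$. Hence $\mathbb E_{v_0}Y\ge n-2(n/10+\tau n)\ge n/2$. By convexity,
$$
\sum_x\min_{v\in\Theta}P^v(x)=\mathbb E_{v_0}e^{-\tau Y}\le1-\tfrac14(1-e^{-8\varepsilon})\le1-\varepsilon .
$$
Then $Q$ has total mass at most $1-\varepsilon^2$, a contradiction. This proves the claim.

With $m$ samples, the mutual information between $v$ and the data is at most $m\operatorname{KL}(P^v\|\mathrm{Unif})\le mn\tau^2$. Fano's inequality for list decoding gives $2/3\le(mn\tau^2+\log2)/(n/50)$. So $m=\Omega(\tau^{-2})$. ∎

## 6 The Degree of the Energy: Can a Smaller Model Do?

For an Ising model, Algorithm 1 returns a quartic energy. No efficient algorithm can do with less.

**Theorem 6.1.** There are absolute constants $\varepsilon_0>0$ and $\Delta$ such that the following holds for every $\gamma\in(0,1]$. Consider Ising models on $n$ bits with $C(P)\le n^\gamma$ and $B\le n^\gamma$, whose interactions lie in a given graph of maximum degree $\Delta$. Suppose a randomized polynomial-time algorithm, given samples from any such $P$, returns with probability at least $2/3$ an energy of degree at most three whose Gibbs distribution is within TV distance $\varepsilon_0$ of $P$. Then $\mathsf{NP}=\mathsf{RP}$.

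The returned energy may use any monomials of degree at most three, with arbitrary rational coefficients.

**Proof sketch.** We encode the runs of a secret-shared circuit that evaluates a formula on a random assignment. Runs on the unique satisfying assignment are exponentially more numerous than all other runs. The true model suppresses them with a quadratic term that vanishes on typical samples, and the sign of this term is one bit of the assignment.

Secret sharing ensures that the mean of a cubic energy on the hidden runs differs from its mean on typical runs only by this sign times a computable number. A learner that does not leak mass therefore reveals the bit. Partial runs connect all configurations to the empty run, which gives rapid mixing. Appendix B contains the full proof. ∎

## 7 Discussion

Rapid mixing of the true model suffices for efficient density estimation. Assuming $\mathsf{NP}\ne\mathsf{RP}$, the degree needed for Ising models is exactly four. The results have some limits.

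- Algorithm 1 returns an unnormalized density. We do not show that its own Glauber dynamics mixes rapidly.
- Proposition 5.1 concerns the pointwise guarantee. It does not show that $n^4$ samples are needed on dense graphs, or that $d^2$ samples are needed for TV error alone.
- The constant $\varepsilon_0$ is very small, and Theorem 6.1 lets $C(P)$ grow as $n^\gamma$. A lower degree may suffice when $C(P)=O(1)$.

## A Auxiliary Lemmas

**Lemma A.1.** If $p=\operatorname{sig}(a)$ and $q=\operatorname{sig}(a+u)$, then
$$1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ge\tfrac1{27}\,p(1-p)\min(u^2,1).$$

**Proof.** Let $\vartheta=\arcsin\sqrt{\operatorname{sig}}$, so that $\vartheta'=\frac12\sqrt{\operatorname{sig}'}$. The left side equals $1-\cos y$, where $y=|\vartheta(a+u)-\vartheta(a)|\le\pi/2$. Since $\operatorname{sig}'(a+s)\ge e^{-|s|}p(1-p)$, we have $y^2\ge p(1-p)\min(u^2,1)/(4e)$. Now use $1-\cos y\ge4y^2/\pi^2$ and $e\pi^2<27$. ∎

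**Lemma A.2.** If $Y$ is a polynomial of degree at most $D$ in independent uniform bits, then $\Pr[Y\le\mathbb EY]\ge9^{-D}/4$.

**Proof.** We may assume $\mathbb EY=0$ and $\mathbb EY^2=1$. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb EY^4\le9^D$. By Hölder's inequality, $\mathbb E|Y|\ge3^{-D}$. Finally, $\frac12\mathbb E|Y|=\mathbb E\max(-Y,0)\le\sqrt{\Pr[Y<0]}$. ∎

**Lemma A.3 (Valiant and Vazirani, 1986).** If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathsf{NP}=\mathsf{RP}$.

## B Proof of Theorem 6.1

Fix a 3-CNF formula $\psi$ on $N$ variables with a unique satisfying assignment $z^*$, and let $\sigma=(-1)^{z_1^*}$. We use the learner to find $\sigma$. Throughout, $N$ is large and implied constants are absolute.

### B.1 The logical circuit

The circuit consists of fair coins and NAND gates. It has bounded fan-out, since double negation makes copies. It draws $z\in\{0,1\}^N$ and then runs $2N$ *stages*. A stage receives one copy of $z$, passes a copy on, and computes $\psi(z)$ afresh. With fresh coins, it then performs two tests and one check.

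- A *test* draws coins $\beta_1,\beta_2,\beta_3$ and outputs
$$
a=\begin{cases}(\beta_1,\ \beta_2,\ \beta_3,\ 1\oplus\beta_1\oplus\beta_2\oplus\beta_3)&\text{if }\psi(z)=0,\\ (\beta_1,\ \beta_2,\ \beta_1\oplus z_1,\ \beta_2\oplus z_1)&\text{if }\psi(z)=1.\end{cases}
$$
- A *check* draws a coin $\beta$ and outputs $\psi(z)\vee\beta$.

We call these outputs the *opened bits*. Let $g(a)=(a_1-a_2)(a_3-a_4)$. The definitions give three facts.

**(F1)** If $z\ne z^*$, then $a$ has odd parity and $g(a)=0$. If $z=z^*$, then $\sigma g(a)$ is uniform on $\{0,1\}$.

**(F2)** Give each test the factor $3^{-\sigma g(a)}$, and give each check twice its output. The product of the factors in one stage has mean $1$ if $z\ne z^*$, and mean $2(2/3)^2<1$ if $z=z^*$.

**(F3)** Consider the product of $(-1)^{a_i}$ over one, two or three distinct test bits, possibly from different tests. For $z\ne z^*$ its mean is $0$. For $z=z^*$ its mean is $\sigma$ if the bits are $\{a_1,a_3\}$ or $\{a_2,a_4\}$ of one test, and $0$ otherwise.

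### B.2 Secret sharing

Following Ishai et al. (2003), represent each logical bit by $\kappa=20$ *shares* whose XOR is that bit. Replace the logical circuit by the following gadgets, listed stage by stage.

- A coin gadget draws $\kappa$ coins.
- A NAND gadget with input shares $p,q$ draws coins $r_{ij}$ for $i<j$. It computes $r_{ji}=r_{ij}\oplus p_iq_j\oplus p_jq_i$ and outputs the shares
$$o_i=\mathbf 1[i=1]\oplus p_iq_i\oplus\bigoplus_{j\ne i}r_{ij}.$$
- An opening gadget XORs together the shares of an opened bit.

Evaluate these expressions one operation at a time, and end each gadget with a constant-zero wire. The result is a list of *wires*, each of which is a coin or a function of at most two earlier wires. A *probe* is a function of at most three wires of one gadget, counting its input shares.

**Lemma B.1.**

(a) A run is determined by the logical coins, the first $\kappa-1$ shares of every logical bit, and the $r_{ij}$ with $i<j<\kappa$ in every NAND gadget. These parameters are independent uniform bits. Each wire is a function of $O(1)$ parameters and $O(1)$ logical bits.

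(b) For any three probes, the expectation of their product given all logical bits is a function of at most three opened bits. This function can be computed in polynomial time.

**Proof.** (a) Given $p$, $q$ and the $r_{ij}$ with $i<j<\kappa$, the map $(r_{i\kappa})_{i<\kappa}\mapsto(o_i)_{i<\kappa}$ is a bijection. Apply this change of variables gadget by gadget. In a coin gadget, exchange the last share for the logical coin.

(b) Each wire of a coin or NAND gadget is associated with at most two share indices. A share or a partial sum of $o_i$ has one, and $r_{ij}$ or a subexpression of $r_{ji}$ has two. Let $I$ collect the indices of all such wires read by the probes. Then $|I|\le18<\kappa$.

Define the *view* of a NAND gadget as $p_I$, $q_I$ and all $r_{ij}$ with $i\in I$. It determines $o_I$ and every probed wire of the gadget. Given $p,q$, the following bits are independent and uniform, because there is one for each unordered pair:

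1. $r_{ij}$ with $i<j$ both in $I$;
2. $r_{ij}$ with $i\in I$ and $j\notin I$;
3. $r_{ij}$ with $i<j$ both outside $I$.

The view is a function of $p_I,q_I$ and the first two groups. Given $p,q$ and these two groups, the third group makes $o_{I^c}$ uniform subject to its parity. That parity is fixed by $p,q,o_I$. So the law of the view given $(p,q,o)$ depends only on $(p_I,q_I,o_I)$.

Given all shares, distinct gadgets are independent. The conditional expectation of the product therefore depends only on shares with index in $I$, and on the full sharings entering at most three opening gadgets. By (a), given the logical bits, the sharings are independent and uniform subject to their parities. Their $I$-coordinates are uniform whatever those parities are. Averaging leaves a function of at most three opened bits. It involves $O(1)$ gadgets and can be computed by enumeration. ∎

### B.3 The Ising model

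Create a block of $O(1)$ spins for each wire. After the four opening gadgets of each test, insert one *display block*. Number the blocks $1,\dots,L$, where $N\le L\le\operatorname{poly}(N)$. Block $j$ has *rails* $c_{j,0},c_{j,1}$ and a quadratic penalty $E_j$. It is *empty* if all its spins are zero, and *committed* if a rail is on.

**Wire blocks.** The parents $\operatorname{pa}(j)$ are the inputs of the wire together with block $j-1$, if $j>1$. Besides its two rails, the block has a *label* spin $y_\alpha$ for each assignment $\alpha$ of bits to $\operatorname{pa}(j)\cup\{j\}$ that is consistent with the gate. For the wire carrying an opened check bit, keep only the labels with $\alpha_j=1$. With $s_b=\sum_{\alpha:\alpha_j=b}y_\alpha$, set
$$
E_j=\sum_\alpha y_\alpha\sum_{p\in\operatorname{pa}(j)}(1-c_{p,\alpha_p}+c_{p,1-\alpha_p})+\sum_{b\in\{0,1\}}(s_b-1)(s_b-c_{j,b})+s_0s_1 .
$$
Every term is a nonnegative integer. A nonempty block has $E_j=0$ exactly when a single label $\alpha$ is on, the parents' rails show $\alpha$, and $c_{j,1-\alpha_j}=0$.

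**Display blocks.** A display block copies a test output to spins $v_1,\dots,v_4$ one flip at a time, and keeps no record of the order.

Let $A_i=c_{p_i,1}$, where wire $p_i$ carries the $i$th opened bit of the test. For each $a\in\{0,1\}^4$, fix a monotone path from $0$ to $a$, called its *route*. The route handles coordinates $1,2$ first if $a_1=a_2$, and coordinates $3,4$ first otherwise. If $a$ has odd parity, $g$ vanishes along the whole route.

The block has the spins $v_i$, the rail $c_{j,0}$, and $T=O(1)$ *tokens*. The symbol $c_{j,1}$ denotes the constant $0$. Each token $e$ has an affine *defect* $D_e$.

- The *idle* token equals one minus a spin. Its defect is $c_{j,0}+\sum_iv_i$.
- For each $a$ and each edge of its route, there is a token spin. Its defect counts the violations among the following conditions: $A_i=a_i$ for each $i$; $c_{j-1,0}=1$; $c_{j,0}=0$; and $v$ agrees with the edge on each of its three fixed coordinates.
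- The *done* token is a spin with defect $1-c_{j-1,0}+\sum_i(A_i-v_i)$.

With $s$ the number of tokens that are on, set
$$
E_j=(s-1)(s-2)+2\sum_e e\,D_e+(2T+2)\sum_iv_i(1-A_i).
$$
Switching off a $v_i$ with $v_i>A_i$ lowers $E_j$ by at least $2$. Once $v\le A$, every term is a nonnegative even integer. Hence $E_j$ is always a nonnegative even integer. It vanishes exactly when $v\le A$ and one or two tokens are on, all with zero defect. In that case $v$ lies on the route of $A$. If the block is also committed, then only the done token is on and $v=A$.

**Lemma B.2.** Fix any state of the blocks before $j$. The empty state of block $j$ has $E_j=0$. Every state of block $j$ can be emptied by single flips without $E_j$ exceeding its initial value.

**Proof.** The first claim is immediate. In a wire block, for each $b$, remove labels until $s_b\le1$, then clear $c_{j,b}$, and then remove the remaining label. No term increases.

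In a display block with $E_j\ge2$, first switch off every $v_i>A_i$. Then switch off the tokens one by one. The penalty does not increase until none is left, at which point it equals $2$. Clear $v$ and the rail, and switch on the idle token.

In a nonempty display block with $E_j=0$, some non-idle token is on, so $c_{j-1,0}=1$. Clear the rail and keep a single token. Walk back along the route of $A$, always switching on the next token before switching off the current one. Finish with the idle token. The penalty stays zero. ∎

**The distribution.** Set $\omega_j=2^{-c_{j,0}-c_{j,1}}$ for a coin, $\omega_j=2^{c_{j,1}}$ for an opened check bit, $\omega_j=3^{-\sigma g(v)}$ for a display block, and $\omega_j=1$ otherwise. Thus $\omega_j\in[1/4,3]$, and $\omega_j=1$ on an empty block. Let $R=KL$ for a large absolute constant $K$, and define
$$
w(x)=\prod_{j=1}^L\omega_je^{-NE_j},\qquad P(x)\propto R^{c_{L,0}}\,w(x).
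$$
This is an Ising model on $O(L)$ spins with coefficients $O(N)$. Its interactions lie in a graph of bounded degree that can be constructed without knowing $\sigma$. Call $x$ *legal* if all $E_j$ vanish.

### B.4 Rapid mixing

**Lemma B.3.** The illegal configurations have total $w$-weight $O(L^3e^{-N})$, and $C(P)=O(L^3)$.

**Proof.** Fix an arbitrary state of blocks $1,\dots,j$, legal or not. The weight of a continuation is the product of $\omega_ie^{-NE_i}$ over its new blocks.

*Continuations without penalty.* A nonempty block with zero penalty needs a committed predecessor. So a penalty-free continuation, of any length, commits blocks $j+1,\dots,l$ for some $l$, leaves the next block in one of $O(1)$ uncommitted states, and is empty afterwards.

Give each earlier wire $p$ the value $c_{p,1}$ and run the circuit from block $j+1$ to block $l$. The total weight of the committed parts is at most the expected product of the test and check factors in this run. At most two stages are run only in part, and each contributes a factor of at most $18$. A whole stage receives shares of some $z$, so by (F2) its factor has conditional mean at most $1$. The total weight is therefore $O(1)$ for each $l$, and $O(L)$ in all.

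*All continuations.* Let $W$ be the largest total weight of all continuations to block $L$, over all $j\le L$ and all states of the first $j$ blocks. Splitting at the first new block with positive penalty gives
$$W\le O(L)+L\cdot O(L)\cdot O(e^{-N})\cdot W .$$
Hence $W=O(L)$. The same split with $j=0$ bounds the illegal weight by $O(L^3e^{-N})$.

*Canonical paths.* Join each $x$ to the zero vector by emptying its blocks from last to first, along simple paths given by Lemma B.2. The path has length $O(L)$.

Suppose it uses an edge $\{y,y'\}$ in block $j$. Then $x$ agrees with $y$ before block $j$, both $y$ and $y'$ are empty after block $j$, and $E_j(x)\ge\max(E_j(y),E_j(y'))$. Sum over the $O(1)$ states of block $j$ and over all continuations. The total probability of such $x$ is at most $O(WR)\min(P(y),P(y'))$. By Cauchy–Schwarz along each path,
$$
\operatorname{Var}_Pf\le\mathbb E_P(f-f(0))^2\le O(LWR)\sum_{\{y,y'\}}\min(P(y),P(y'))\,(f(y)-f(y'))^2 .
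$$
Comparing with (1) gives $C(P)=O(L^3)$. ∎

### B.5 Sampling without the satisfying assignment

Let $\Omega_z$ be the set of legal configurations in which every block is committed and the input shares encode $z$. These correspond bijectively to runs with input $z$ in which every check outputs $1$. Put $\Omega=\bigcup_{z\ne z^*}\Omega_z$.

For $z\ne z^*$ the $2N$ check coins are forced, while for $z^*$ they are free. Hence
$$|\Omega_{z^*}|\ge2^N|\Omega|. \tag{3}$$

**Lemma B.4.** We have $\operatorname{TV}(P,\mathrm{Unif}(\Omega))=O(1/K+2^{-N})$, with an implied constant independent of $K$. Given only $\psi$, one can sample within TV distance $O(2^{-N})$ of $P$ in polynomial time.

**Proof.** In this proof, weights include the factor $R^{c_{L,0}}$. By (F1), all points of $\Omega$ have equal weight, and their total is $R(1-2^{-N})$. By the proof of Lemma B.3, the legal configurations with block $L$ uncommitted have weight $O(L)$. The illegal ones have weight $O(R2^{-N})$.

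Call a legal configuration *special* if all input shares are committed and encode $z^*$. These prefixes have total weight $2^{-N}$, so the special configurations have weight $O((L+R)2^{-N})$. The first claim follows.

To sample, repeat the following until acceptance.

1. Choose $l\in\{0,\dots,L\}$. Give $l=L$ weight $R$, and give each $l<L$ weight equal to the number of states of block $l+1$.
2. Run the circuit through block $l$ and commit these blocks. For each check opened within them, draw the shares of its coin uniformly with parity $1$.
3. If $l<L$, draw a uniform state of block $l+1$ and leave the later blocks empty. Accept if that state is uncommitted and has zero penalty. If $l=L$, accept.

On a legal configuration that is not special, every display block has $g(v)=0$, because $v$ is zero or lies on the route of an odd-parity vector. Its weight is therefore $2^{\#\text{checks}-\#\text{coins}}$, counted over committed blocks, times $R$ if $l=L$. One round outputs it with probability proportional to this weight.

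A round accepts with probability $\Omega(1)$ and draws $z^*$ with probability at most $2^{-N}$. Stopping after $O(N)$ rounds proves the second claim. ∎

Finally, append independent uniform spins until there are $n=\lceil L^{4/\gamma}\rceil$ spins, and let them range freely in each $\Omega_z$. The Poincaré constant is unchanged by tensorization. Thus $C(P)\le n^\gamma$ and $B\le n^\gamma$, while (3) and Lemma B.4 still hold.

### B.6 An accurate cubic energy reveals the sign

Let $H$ have degree at most three, and let $Q\propto e^H$.

On $\bigcup_z\Omega_z$, every spin other than the padding is a probe of the run. A spin of a wire block depends on at most three wires, and a predecessor in another gadget or a display block has constant value. In a display block, $v_i$ is an opened bit and all other spins are constant.

Apply Lemma B.1(b) to each monomial of $H$, after averaging over the padding. Set the check bits to $1$ and expand the result in the characters of the test bits. By (F3), there are numbers $\mu$ and $\Lambda$ with
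$$
\mathbb E_{\mathrm{Unif}(\Omega_z)}H=\mu\quad(z\ne z^*),\qquad
\mathbb E_{\mathrm{Unif}(\Omega_{z^*})}H=\mu+\sigma\Lambda. \tag{4}
$$
Here $\Lambda$ is the sum, over all tests, of the coefficients of the pairs $\{a_1,a_3\}$ and $\{a_2,a_4\}$. It is computable from $H$ and $\psi$ in polynomial time.

Fix $z\ne z^*$ and set all check coins to $1$. Each logical bit then depends on at most three test coins. By Lemma B.1(a), under $\mathrm{Unif}(\Omega_z)$ the energy $H$ is a polynomial of degree at most an absolute constant $D$ in independent uniform bits. Put $c_0=9^{-D}/4$ and
$$F=\{x\in\Omega:H(x)\le\mu\}.$$
By Lemma A.2, applied for each $z\ne z^*$, we have $|F|\ge c_0|\Omega|$. By Lemma B.4, $P(F)\ge3c_0/4$ when $K$ and $N$ are large.

Suppose that $\sigma\Lambda\ge0$. Jensen's inequality, (3) and (4) give
$$\sum_xe^{H(x)}\ge|\Omega_{z^*}|\,e^{\mu}\ge2^N|\Omega|\,e^\mu .$$
Then $Q(F)\le2^{-N}$, so $\operatorname{TV}(Q,P)>c_0/2$. With $\varepsilon_0=c_0/2$, we conclude that
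$$\operatorname{TV}(Q,P)\le\varepsilon_0\quad\Longrightarrow\quad\sigma=-\operatorname{sign}\Lambda .$$

Now run the assumed learner on samples from Lemma B.4. It reads $\operatorname{poly}(N)$ samples, so the simulation changes its success probability by $o(1)$. We therefore recover $z_1^*$ with probability at least $0.6$. Repeating with a majority vote, and relabeling the variables, recovers all of $z^*$. Lemma A.3 gives $\mathsf{NP}=\mathsf{RP}$. ∎
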